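# A SEMIDEFINITE APPROACH TO PRINCIPAL–AGENT PROBLEMS WITH ALGEBRAIC UTILITY AND ONE-DIMENSIONAL EFFORT

Claude

*Autonomous unpublished manuscript*

We study moral hazard problems in which effort is chosen from a compact interval. Renner and Schmedders (2015) replaced the incentive constraint by semidefinite constraints when the agent's expected utility is rational in effort. We extend their theorem to quotients of contract-dependent linear combinations of fixed continuous algebraic functions of effort. The reformulation is exact, and its semidefinite constraints are linear in the coefficients of the agent's utility gap. Its size is bounded by a universal polynomial in the degree of the curve that the algebraic functions trace jointly. The bound does not depend on the coefficients of that curve, and it gives a polynomial size bound in Scheiderer's theorem on convex hulls of such curves. For sums of rational powers of effort on $[0,1]$, we give an explicit reformulation whose size is polynomial in the number of powers and logarithmic in the degree.

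KEYWORDS: Principal–agent model, moral hazard, semidefinite programming, algebraic curves, sparse polynomials.

## 1. INTRODUCTION

THE INCENTIVE CONSTRAINT OF A MORAL HAZARD PROBLEM compares the recommended action with every alternative. When effort is continuous, it consists of infinitely many inequalities. The first-order approach keeps only a stationarity condition and may therefore select the wrong contract (Mirrlees (1999)). Rogerson (1985) and Jewitt (1988) gave conditions for its validity; see Azevedo and Wolff (2025) and Bai, Yao, Ye, and Zhang (2026) for recent developments.

Renner and Schmedders (2015, Theorem 1) showed how to keep all the inequalities. If expected utility is a rational function of degree $d$ in a scalar effort, incentive compatibility says that a polynomial is nonnegative on an interval. This condition is equivalent to linear equations between the polynomial's coefficients and two positive semidefinite matrices of order about $d/2$. The reformulation is exact and linear in those coefficients, and its size depends only on $d$. Briceño-Arias, Hernández-Santibáñez, and Moreno-Garrido (2026) build on it to study competing principals. Utility functions that cannot be made rational must first be approximated.

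In this paper, we preserve all three properties for algebraic functions of effort. These include radicals, CES technologies with rational exponents, and continuous piecewise definitions. Theorem 1 gives an exact reformulation of size at most $(2d)^C$, where $d$ is the degree of the curve traced by the functions of effort and $C$ is an absolute constant. The curve may have any genus and any singularities. Theorem 2 treats combinations of $n+1$ powers of effort on $[0,1]$. It uses $O(n^2\log 2d)$ matrices of order at most $\lceil n/2\rceil+1$, where $d$ is the largest exponent after denominators are cleared.

The closest mathematical result is due to Scheiderer (2018a), who proved that the closed convex hull of every one-dimensional semi-algebraic set has a semidefinite representation. His theorem implies that a reformulation of some finite size exists, but it does not bound the size. Already for curves of genus one, the degrees in the standard sum of squares representations become unbounded as the curve degenerates (Scheiderer (2011)). Scheiderer (2024) bounded the order of the individual matrices, leaving their number uncontrolled. We know of no earlier bound on the total size in terms of the degree alone. Blekherman, Smith, and Velasco (2019) obtained uniform degree bounds on curves for certificates with an unknown multiplier. Those certificates are bilinear, so they do not give convex constraints.

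The closest predecessor of Theorem 2 is Averkov and Scheiderer (2025), who used $O(d)$ matrices of order $\lfloor n/2\rfloor+1$. For fixed $n$, our bound is exponentially smaller. Logarithmic size was known for three powers, through representations of weighted geometric means; see Fawzi and Saunderson (2017).

Our proofs borrow several ideas. Covering by annuli on which algebraic functions resemble monomials is the one-dimensional case of the complex cells of Binyamini and Novikov (2019). We separate the branches of a curve with a complex variant of Thom's lemma; for the real version, see Basu, Pollack, and Roy (2006). Identity (6) below is in the spirit of the basic lemma of Kuhlmann, Marshall, and Schwartz (2005). Theorem 2 combines an analysis of extreme rays, as in Averkov and Scheiderer (2025), with knot insertion for splines (Boehm (1980)).

Section 2 presents the model, and Section 3 develops the mathematical tools. Section 4 contains the main theorem. Section 5 treats sums of powers, and Section 6 concludes.

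## 2. THE PRINCIPAL–AGENT MODEL

### 2.1. *The Contracting Problem*

The principal offers a contract $w\in W$, and the agent takes a hidden action $a$ from a compact interval $A$. Their expected utilities are $U(w,a)$ and $V(w,a)$, and the agent's reservation utility is $\underline V$. With ties resolved in her favor, the principal solves

$$
\max_{w\in W,\ a\in A}U(w,a)\quad\text{s.t.}\quad a\in\arg\max_{b\in A}V(w,b),\qquad V(w,a)\ge\underline V. \tag{1}
$$

We place no restrictions on $W$ or $U$. Until Section 5, $A=[-1,1]$.

### 2.2. *The Utility Gap*

We consider expected utilities of the form

$$
V(w,a)=\frac{p(w)\cdot\varphi(a)}{q(w)\cdot\varphi(a)},\qquad q(w)\cdot\varphi(a)>0\ \text{ on }W\times A, \tag{2}
$$

where $\varphi:A\to\mathbb R^n$ is fixed and $p,q:W\to\mathbb R^n$ are arbitrary. For example, suppose that $N$ outcomes have probabilities $\mu_j(a)$ and that the agent's Bernoulli utility is $v(w_j)-\kappa(a)$. Then (2) holds with $\varphi=(1,\kappa,\mu_1,\dots,\mu_N)$ and denominator one.

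A number $\rho$ is an upper bound on the agent's utility under $w$ exactly when the *utility gap* $(\rho q(w)-p(w))\cdot\varphi$ is nonnegative on $A$. We therefore need to describe the cone

$$
\mathcal P(\varphi)=\{c\in\mathbb R^n: c\cdot\varphi(a)\ge0\text{ for all }a\in A\}.
$$

## 3. NONNEGATIVE ALGEBRAIC FUNCTIONS OF ONE VARIABLE

### 3.1. *Semidefinite Descriptions*

DEFINITION 1: A continuous map $\varphi:[-1,1]\to\mathbb R^n$ is *algebraic of degree at most $d$* if its graph lies on a complex algebraic curve in $\mathbb C^{n+1}$, possibly reducible, of degree at most $d$.

Every continuous semi-algebraic map has this property for some $d$.

DEFINITION 2: A cone $\mathcal C\subset\mathbb R^n$ has a *semidefinite description of size $D$* if there are $\beta_1,\dots,\beta_D\in\mathbb R^n$ and symmetric $D\times D$ matrices $B_1,\dots,B_D$ such that

$$
\mathcal C=\{c:\text{ there is }Q\succcurlyeq0\text{ with }\beta_l\cdot c=\operatorname{tr}(B_lQ)\text{ for all }l\}.
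$$

Sizes add under intersections and do not increase under linear preimages. The purpose of this section is to prove the following result.

PROPOSITION 1: *There is an absolute constant $C$ such that, whenever $\varphi$ is algebraic of degree at most $d$, the cone $\mathcal P(\varphi)$ has a semidefinite description of size at most $(2d)^C$.*

We call a quantity *moderate* if its absolute value is at most $(2d)^C$ for some absolute constant $C$. We will use the Markov–Lukács theorem: a polynomial of degree at most $m$ that is nonnegative on $[\alpha,\beta]$ equals

$$
\sigma_0(x)+(x-\alpha)(\beta-x)\sigma_1(x), \tag{3}
$$

where $\sigma_0$ and $\sigma_1$ are sums of squares of polynomials of degree at most $\lceil m/2\rceil$ and $\lceil m/2\rceil-1$, respectively. The next lemma allows more general weights.

LEMMA 1: *Let $E$ and $\mathcal F$ be finite-dimensional spaces of real functions on a set, and let $\omega_1,\dots,\omega_k$ be nonnegative functions on it. Suppose every nonnegative $f\in E$ equals $\sum_j\omega_j\sigma_j$, with each $\sigma_j$ a sum of squares of elements of $\mathcal F$. Then the cone of nonnegative elements of $E$ has a semidefinite description of size at most $\dim E+k(\dim\mathcal F)^2$.*

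PROOF: Let $\mathbf b$ be a vector listing a basis of $\mathcal F$. Then $f\ge0$ if and only if $f=\sum_j\omega_j\mathbf b^TQ_j\mathbf b$ for some $Q_j\succcurlyeq0$. Both sides lie in a fixed space whose dimension is at most the stated number. Equate their coordinates in that space, and take the $Q_j$ as diagonal blocks of one matrix. *Q.E.D.*

### 3.2. *Reduction to a Plane Curve*

The following is Kronecker's classical parameterization.

LEMMA 2: *Let $\varphi$ be algebraic of degree at most $d$. There are polynomials $F,G_1,\dots,G_n\in\mathbb R[t,y]$ of moderate degree and a continuous function $y:[-1,1]\to\mathbb R$ such that:*

(i) *$F$ is monic in $y$, its discriminant in $y$ is a nonzero polynomial, and $F(t,y(t))=0$;*

(ii) *$c\in\mathcal P(\varphi)$ if and only if $\sum_ic_iG_i(t,y(t))\ge0$ on $[-1,1]$.*

PROOF: Let $Z$ be the projective Zariski closure of the graph of $\varphi$, with affine coordinates $(a,z)$. It is a curve of degree at most $d$, defined over $\mathbb R$, with no component in a hyperplane $a=t$. Its Chow form is a real polynomial in the coefficients of two hyperplanes, of degree at most $d$ in each. It vanishes exactly when their intersection meets $Z$ (Gelfand, Kapranov, and Zelevinsky (1994, Chapter 3)).

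Evaluate this form at the hyperplanes $a=t$ and $\lambda\cdot z=y$. The result is a nonzero polynomial, because the first hyperplane meets $Z$ in finitely many points, which the second avoids for generic $(y,\lambda)$. Let $\Phi(t,y,\lambda)$ be its squarefree part. We have $\Phi(t,\lambda\cdot\varphi(t),\lambda)=0$ for all $t\in[-1,1]$ and $\lambda\in\mathbb R^n$. Hence $\delta=\deg_y\Phi\ge1$, and differentiation gives $\Phi_y\varphi_i=-\Phi_{\lambda_i}$ at these points.

Fix a real $\lambda$ for which the leading coefficient $\ell(t)$ and the discriminant of $\Phi$ in $y$ are nonzero polynomials in $t$. Set

$$
y(t)=\ell(t)\,\lambda\cdot\varphi(t),\qquad F=\ell^{\delta-1}\Phi(t,y/\ell,\lambda),\qquad G_i=-\ell^{2\delta}(\Phi_y\Phi_{\lambda_i})(t,y/\ell,\lambda).
$$

Then $F$ and the $G_i$ are polynomials of degree $O(d^2)$, and (i) holds. Moreover, $G_i(t,y(t))=(\ell^\delta\Phi_y)^2\varphi_i(t)$. The common factor is positive at all but finitely many $t$, so (ii) follows by continuity. *Q.E.D.*

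We keep $F$, $y(\cdot)$, and $\delta$ for the rest of the section, and write $F_j=\partial^jF/\partial y^j$.

For $g\in\mathbb C[t,y]$, consider multiplication by $g$ on the free $\mathbb C[t]$-module $\mathbb C[t,y]/(F)$. Let $g^\sharp\in\mathbb C[t]$ be the lowest nonzero coefficient of its characteristic polynomial. If $g$ has moderate degree, so does $g^\sharp$. Substitute for $t$ and $y$ holomorphic functions on a connected open set that satisfy $F=0$. The Cayley–Hamilton theorem, after cancellation of a power of $g$, shows that

$$
\text{either }g\text{ vanishes identically, or }g^\sharp/g\text{ is holomorphic.} \tag{4}
$$

Let $X\subset\mathbb C$ consist of the zeros of the discriminant of $F$ and of $F_1^\sharp,\dots,F_\delta^\sharp$. Its cardinality is moderate.

### 3.3. *Charts*

Points of $X$ can be arbitrarily close to each other and to the real line. The number of discs needed to cover $[-1,1]$ while avoiding $X$ therefore cannot be bounded in terms of $d$. We use annuli instead. Given $\varepsilon\in[0,1)$, put

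$$
J=[\varepsilon,1]\setminus\{0\},\qquad \Omega_s=\{u\in\mathbb C:\varepsilon/s<|u|<s\}.
$$

Let $R\ge4$ be a parameter, to be chosen at the end of the section.

DEFINITION 3: A *chart* consists of a number $\varepsilon\in[0,1)$ and a map $t(u)=z+ru^\nu$, with $z,r$ real, $r\ne0$, and $\nu\in\{1,\dots,\delta\}$. We require that $t(J)\subset[-1,1]$, that $t(\Omega_{R^2})$ avoid $X$, and that $y(t(u))$ extend holomorphically from $J$ to $\Omega_{R^2}$.

LEMMA 3: *All but finitely many points of $[-1,1]$ are covered by the sets $t(J)$ of $O((|X|+1)^2\delta R^2\log R)$ charts.*

PROOF: Cut $[-1,1]$ at the real parts of the points of $X$, and bisect each resulting interval. There are at most $2(|X|+1)$ pieces. Each has the form $\{z\pm x:0\le x\le x_0\}$, with a fixed sign, and $\operatorname{dist}(z\pm x,X)\ge x$ on it. Put $\Lambda=R^{2\delta}$. Call $x\in(0,x_0]$ *critical* if $\Lambda^{-1}\le x/|\xi-z|\le\Lambda$ for some $\xi\in X\setminus\{z\}$.

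The noncritical points form at most $|X|+1$ intervals. Consider one with endpoints $0\le x_1<x_2$. The annulus $x_1/\Lambda<|t-z|<\Lambda x_2$ avoids $X$, so the roots of $F$ form an unramified covering of it. The continuous root $y(t)$ lies on one component, a cyclic covering with $\nu\le\delta$ sheets. Thus $t(u)=z\pm x_2u^\nu$ and $\varepsilon=(x_1/x_2)^{1/\nu}$ define a chart.

The critical points are covered by $O(|X|R^2\log\Lambda)$ intervals $[x_1,x_2]\subset(0,x_0]$ with $x_1<x_2\le(1+R^{-2})x_1$. For each, take $\varepsilon=0$ and $t(u)=z\pm(x_1+(x_2-x_1)u)$. The image of the disc $|u|<R^2$ avoids $X$, so this is also a chart. *Q.E.D.*

LEMMA 4: *There is an absolute constant $C_0$ with the following property. Let $g$ be holomorphic and without zeros on $\Omega_s$. Suppose $g$ is constant or takes no value more than $\tau$ times, where $\tau\ge1$. If $1<s'\le s/(C_0\tau)$, then*

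$$
g(u)=cu^k\big(1+O(\tau s'/s)\big)\quad\text{on }\Omega_{s'},
$$

*where $c\neq0$, $k$ is an integer, $|k|\le C_0\tau$, and the implied constant is absolute. If $g$ is real on $J$, then $c$ can be taken real.*

PROOF: By Bloch's theorem, the image of a holomorphic function $G$ on a disc of radius one and center $z_0$ contains a disc of radius $b|G'(z_0)|$, where $b>0$ is absolute. Apply this to a branch of $G(z)=\log g(\exp z)$, with $\exp z_0\in\Omega_{s/3}$. A disc of radius greater than $\pi\tau$ contains $\tau+1$ points congruent modulo $2\pi i$, and the exponential is injective on discs of radius one. Therefore $|ug'/g|\le\pi\tau/b$ on $\Omega_{s/3}$.

Write $ug'/g=k+\sum_{l\ne0}\gamma_lu^l$. The constant term $k$ is a winding number and is $O(\tau)$. For $l\geq1$, Cauchy's estimates give $|\gamma_l|\le(\pi\tau/b)(3/s)^l$ and $|\gamma_{-l}|\le(\pi\tau/b)(3\varepsilon/s)^l$. Integration yields $g=cu^k\exp(\sum_{l\ne0}\gamma_lu^l/l)$, and the sum is $O(\tau s'/s)$ on $\Omega_{s'}$. If $g$ is real on $J$, so are the $\gamma_l$ and $c$. *Q.E.D.*

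### 3.4. *Dividing on One Branch*

LEMMA 5: *If $y\ne y'$ are roots of a nonzero complex polynomial $H$, then*

$$
|H^{(j)}(y')-H^{(j)}(y)|>\tfrac14|H^{(j)}(y)|\quad\text{for some }j\in\{1,\dots,\deg H\}.
$$

PROOF: Suppose not. Put $b_j=(y'-y)^jH^{(j)}(y)$ and $T_j=\sum_{i\ge1}b_{j+i}/i!$. Taylor's formula gives $T_0=0$ and $|T_j|\le|b_j|/4$ for $j\ge1$. If $|b_{i+1}|\le|b_i|/2$ for all $i>j$, then

$$
|T_j|\ge|b_{j+1}|\Big(1-\sum_{i\ge2}\frac{2^{1-i}}{i!}\Big)\ge\frac{|b_{j+1}|}2.
$$

Downward induction from $j=\deg H$ now proves $|b_{j+1}|\le|b_j|/2$ for every $j\ge1$. The display with $j=0$ gives $b_1=0$, so all $b_j$ vanish. But $b_{\deg H}\ne0$. *Q.E.D.*

Fix a chart, and let $\mathcal R=\mathbb C[u,u^{-1},y]/(F(t(u),y))$. Each element has a unique form $\sum_{i<\delta}g_i(u)y^i$ with Laurent polynomials $g_i$. We call it *real* if the $g_i$ have real coefficients and *moderate* if their exponents are moderate. A product of a moderate number of moderate elements is moderate.

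Substituting the extension of $y(t(u))$ turns each element of $\mathcal R$ into a holomorphic function on $\Omega_{R^2}$. Zeros and estimates refer to this function unless we specify another root of $F$. The argument for (4) also applies over $\mathbb C[u,u^{-1}]$. Together with the definition of $X$, it gives three facts:

- A moderate element vanishes identically or has a moderate number of zeros, counted with multiplicity.
- Each $F_j$ vanishes identically or has no zero in $\Omega_{R^2}$.
- For $\zeta\in\Omega_{R^2}$, the polynomial $F(t(\zeta),\cdot)$ has $\delta$ distinct roots.

We write $O^*(1/R)$ for a quantity bounded by a moderate number divided by $R$, and assume that $R$ exceeds a sufficiently large moderate threshold. Until $R$ is chosen, all moderate bounds are independent of $R$ and of the chart.

Division by a polynomial $P(u)$ may create poles on other branches of the curve, even if it creates none on ours. The next lemma cancels those poles with a factor close to one.

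LEMMA 6: *Let $P=\pm\prod_{i=1}^m(u-\zeta_i)$ be a real polynomial, with $m\ge1$ moderate and all $\zeta_i\in\Omega_R$. Put $P^+=\prod_i(u+|\zeta_i|)$. There is a real moderate element $e$ such that:*

(i) *$e/P$ is holomorphic on $\Omega_R$, and $|e|\le O^*(1/R)\,|P|/P^+$ on $J$;*

(ii) *if $g$ is real and moderate and $g/P$ is holomorphic on $\Omega_R$, then $(1-e)g/P$ is a real moderate element.*

PROOF: *Step 1: Separation.* Let $\zeta\in\Omega_R$, and let $y'$ be a root of $F(t(\zeta),\cdot)$ other than the one on our branch. Choose $j$ by Lemma 5, with our root in the role of $y$. If $F_j$ vanishes identically, put $\psi=F_j$; then $\psi(\zeta,y')\ne0$.

Otherwise, $F_j$ has no zeros, and it is constant or takes each value a moderate number of times. Lemma 4 gives $F_j=cu^k(1+O^*(1/R))$ on $\Omega_{4R}$, with $k$ moderate. Put $\psi=u^{-k}F_j-c$. Then $|\psi|\le|c|\,O^*(1/R)$ on $\Omega_{4R}$, while Lemma 5 gives $|\psi(\zeta,y')|\ge|c|/8$.

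In both cases, $1-\psi/\psi(\zeta,y')$ is moderate, vanishes at $(\zeta,y')$, and equals $1+O^*(1/R)$ on $\Omega_{4R}$. Let $\theta_\zeta$ be the product of these elements over the $\delta-1$ choices of $y'$. Let $\Theta$ be the product of $\prod_i\theta_{\zeta_i}$ and the element with conjugate coefficients. Our branch commutes with conjugation because it is real on $J$. Hence $\Theta$ is real and moderate, and $\Theta=1+O^*(1/R)$ on $\Omega_{4R}$.

*Step 2: Division.* If $g\in\mathcal R$ vanishes at $\zeta$ on our branch, then $g\theta_\zeta$ vanishes at all $\delta$ points above $\zeta$. Its coefficients in the basis $1,y,\dots,y^{\delta-1}$ are therefore divisible by $u-\zeta$. Apply this observation successively to $\zeta_1,\dots,\zeta_m$. For every $g$ as in (ii), we obtain $g\Theta/P\in\mathcal R$. Since division is coefficientwise and $P(0)\neq0$, the quotient is real and moderate.

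*Step 3: Interpolation.* Split the Laurent series of $1/\Theta-1$ as $\gamma_+(u)+\gamma_-(\varepsilon/u)$, with the constant term in $\gamma_+$. If $\varepsilon=0$, boundedness lets us take $\gamma_-=0$. By Cauchy's estimates, $\gamma_\pm$ are holomorphic on the disc of radius $4R$ and are $O^*(1/R)$ on the circle of radius $3R$.

Let $H_+$ be the Hermite interpolant of $\gamma_+$ at $\zeta_1,\dots,\zeta_m$, of degree less than $m$. For $u\in J$, Hermite's remainder formula gives

$$
|\gamma_+(u)-H_+(u)|=\left|\frac{P(u)}{2\pi i}\int_{|z|=3R}\frac{\gamma_+(z)\,dz}{P(z)(z-u)}\right|\le O^*(1/R)\prod_i\frac{|u-\zeta_i|}{u+|\zeta_i|},
$$

because $|z-\zeta_i|\ge2R\ge u+|\zeta_i|$. If $\varepsilon>0$, let $H_-$ interpolate $\gamma_-$ at the points $\varepsilon/\zeta_i$; otherwise put $H_-=0$. The last product is unchanged when $u$ and $\zeta_i$ are replaced by $\varepsilon/u$ and $\varepsilon/\zeta_i$. Thus the same bound holds for $|(\gamma_--H_-)(\varepsilon/u)|$.

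The Laurent polynomial $H=H_+(u)+H_-(\varepsilon/u)$ is real, by conjugation symmetry. Define

$$
e=1-\Theta(1+H)=\Theta\,(1/\Theta-1-H).
$$

The second expression proves (i). The first, together with Step 2, proves (ii). *Q.E.D.*

### 3.5. *The Certificate*

PROOF OF PROPOSITION 1: Fix a chart. Let $E$ be the real span of the functions on $J$ defined by $G_1,\dots,G_n$. Its elements are real and moderate, so its dimension is moderate regardless of $n$. Let $f\in E$ be nonnegative on $J$ and not identically zero.

*Step 1: Extracting the zeros.* Let $\zeta_1,\dots,\zeta_m$ be the zeros of $f$ in $\Omega_R$, with multiplicity. Then $m$ is moderate and $P=\pm\prod_i(u-\zeta_i)$ is real. The function $f/P$ has no zeros in $\Omega_R$. It is constant or takes each value a moderate number of times, because $f-cP$ is moderate for every $c\in\mathbb C$. By Lemma 4,

$$
f=cu^kPh,\qquad h=1+O^*(1/R)\ \text{ on }\Omega_3,
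$$

with $c$ real and $k$ moderate. Choose the sign of $P$ so that $c>0$. Then $P\ge0$ on $J$. The function $g=Ph=c^{-1}u^{-k}f$ is a real moderate element. If $m=0$, then $g=h$, and we go directly to Step 4.

*Step 2: A polynomial majorant.* Write the Laurent series of $g$ as

$$
g=\sum_{l\in\mathbb Z}\alpha_lu^l=\sum_{l=0}^mu^lg_l,
$$

where $g_0=\sum_{l\le0}\alpha_lu^l$, $g_m=\sum_{l\ge m}\alpha_lu^{l-m}$, and $g_l=\alpha_l$ for $0<l<m$. Put $\eta_l=\sup_J|g_l|$. We claim that

$$
\eta_lu^l\le4P^+(u)\qquad(u\in J,\ 0\le l\le m). \tag{5}
$$

Since $|h|\le2$ on $\Omega_3$, Cauchy's estimate gives $|\alpha_l|r^l\le2P^+(r)$ for every positive $r\in[\varepsilon/2,2]$. For $0<l<m$, take $r=u$. For $l=m$, take $r=2$ and sum to obtain $\eta_m\le4\cdot2^{-m}P^+(2)$; then use $(u/2)^mP^+(2)\le P^+(u)$. For $l=0$ and $\varepsilon>0$, take $r=\varepsilon/2$ and sum to obtain $\eta_0\le4P^+(\varepsilon/2)$. If $\varepsilon=0$, letting $r\to0$ gives $\alpha_l=0$ for $l<0$ and $\eta_0\le2P^+(0)$. This proves (5).

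*Step 3: The identity.* Take $e$ from Lemma 6, and put $M=R\sum_{l=0}^m\eta_lu^l$. We have

$$
\begin{aligned}
g&=(g-Me^2)(1-e^2)+e^2\big(g+M(1-e^2)\big)\\
&=P\,S+\sum_{l:\,\eta_l>0}R\eta_l\,u^le^2\,S_l,
\end{aligned} \tag{6}
$$

where

$$
S=\frac{(g-Me^2)(1-e^2)}{P},\qquad S_l=1-e^2+\frac{g_l}{R\eta_l}.
$$

By Lemma 6(ii), applied to $g-Me^2$, the function $S$ is a real moderate element. On $J$ we have $|P|\le P^+$. Therefore (5) and Lemma 6(i) give

$$
|Me^2/P|\le4(m+1)R\cdot\big(O^*(1/R)\big)^2=O^*(1/R).
$$

Since $S=(h-Me^2/P)(1-e^2)$, we conclude that $S$ and all the $S_l$ equal $1+O^*(1/R)$ on $J$.

*Step 4: Weights independent of $f$.* For $f'\in E$, let $f'_+$ be the part of its Laurent series with nonnegative exponents. Given $K$, let $\mathcal F$ be the space of functions on $J$ spanned by

- the real elements of $\mathcal R$ with exponents in $[-K,K]$, and
- the functions $u^if'_+$ with $f'\in E$ and $|i|\le K$.

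The tails $g_0$ and $g_m$ are linear combinations of $g$, monomial multiples of $f_+$, and Laurent monomials, all with moderate exponents. Hence we can choose a moderate $K$, independent of $f$, $R$, and the chart, such that $\mathcal F$ contains $S$ and the $S_l$, or $h$ when $m=0$. The dimension of $\mathcal F$ has a moderate bound $D_0$ that is also independent of $R$ and the chart.

Now choose $R$, moderate and so large that all these functions are within $1/D_0$ of one on $J$. Give the subspace of bounded functions in $\mathcal F$ the supremum norm. By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors $b_j$ whose coordinate functionals have norm one. Any element of $\mathcal F$ within $1/D_0$ of one thus equals $1+\sum_j\lambda_jb_j$ with $\sum_j|\lambda_j|\le1$. It is therefore a nonnegative combination of the nonnegative functions $1\pm b_j$.

Insert these combinations into (6), or into $g=h$ if $m=0$. Apply (3) to $P$ on $[\varepsilon,1]$, multiply by $cu^k$, and absorb even powers of $u$ into the squares. This expresses $f$ as a weighted sum of squares of real moderate elements, with weights

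$$
u^\alpha\big((u-\varepsilon)(1-u)\big)^\beta(1\pm b_j),\qquad\alpha,\beta\in\{0,1\}.
$$

There are at most $8D_0$ weights. They are nonnegative on $J$ and do not depend on $f$. The squared elements lie in a fixed space of moderate dimension. By Lemma 1, nonnegativity on this chart has a semidefinite description of moderate size.

Finally, since $R$ is moderate, Lemma 3 provides a moderate number of charts. By continuity and Lemma 2, $\mathcal P(\varphi)$ is the intersection of linear preimages of their cones. *Q.E.D.*

## 4. THE SEMIDEFINITE APPROACH FOR ALGEBRAIC UTILITY

### 4.1. *The Main Theorem*

ASSUMPTION 1—Algebraic Expected Utility: *The action set is $A=[-1,1]$, and $V$ has the form (2) with $\varphi$ algebraic of degree at most $d$.*

The rationality assumption of Renner and Schmedders (2015) is the case $\varphi(a)=(1,a,\dots,a^d)$.

THEOREM 1: *There is an absolute constant $C$ with the following property. Under Assumption 1, there are an integer $D\le(2d)^C$, vectors $\beta_1,\dots,\beta_D$, and symmetric $D\times D$ matrices $B_1,\dots,B_D$, all depending only on $\varphi$, such that $(w^*,a^*)$ solves (1) if and only if it extends to a solution $(w^*,a^*,\rho^*,Q^*)$ of*

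$$
\max_{w,a,\rho,Q}\ U(w,a) \tag{7}
$$

*subject to*

$$
\beta_l\cdot\big(\rho q(w)-p(w)\big)=\operatorname{tr}(B_lQ),\qquad l=1,\dots,D, \tag{7.a}
$$

$$
Q\succcurlyeq0, \tag{7.b}
$$

$$
\big(\rho q(w)-p(w)\big)\cdot\varphi(a)=0, \tag{7.c}
$$

$$
\rho\ge\underline V,\qquad a\in A,\qquad w\in W. \tag{7.d}
$$

*Moreover, the feasible set of (1) is the projection of the feasible set of (7).*

Constraints (7.a) and (7.b) certify that no action gives the agent more than $\rho$. Constraint (7.c) says that the recommended action gives him exactly $\rho$. The bound on $D$ does not involve $n$, the contract set, or the coefficients of the curve.

For the separable utility of Section 2.2, use the utility payments $x_j=v(w_j)$ as variables. For each fixed action, (7.a) and (7.c) are then linear in $(x,\rho,Q)$. The incentive constraint in the cost minimization step of Grossman and Hart (1983) thus becomes a linear semidefinite system of polynomial size.

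### 4.2. *An Illustrative Example*

EXAMPLE 1: Three outcomes have probabilities $(1-a)^2/4$, $(1-a^2)/2$, and $(1+a)^2/4$. The agent has separable utility and bears the cost

$$
\kappa(a)=\sqrt{\eta+a^2+a^4},\qquad0<\eta<1/4,
$$

which is smallest at his habitual action $a=0$. Take $\varphi=(1,a,a^2,\kappa)$. Up to an affine embedding, its graph lies on the curve $z=a^2$, $y^2=\eta+z+z^2$, which has degree four and genus one. By Lüroth's theorem, no reparameterization of effort makes both $a$ and $\kappa$ rational. The rational reformulation is therefore unavailable, whereas Theorem 1 applies with $d=4$. Its size bound stays fixed as $\eta\to0$, although the curve degenerates and the cost develops a kink.

### 4.3. *Proof of the Theorem*

PROOF OF THEOREM 1: Take $\beta_l$ and $B_l$ from Proposition 1. For given $(w,\rho)$, a matrix satisfying (7.a) and (7.b) exists exactly when $\rho q(w)-p(w)\in\mathcal P(\varphi)$. Since the denominator in (2) is positive, this means that $V(w,b)\le\rho$ for every $b\in A$. For the same reason, (7.c) is equivalent to $V(w,a)=\rho$.

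Every feasible point of (7) thus projects to a feasible point of (1). Conversely, a feasible point of (1) extends to one of (7) with $\rho=V(w,a)$. The objectives agree, so the optimal solutions correspond. *Q.E.D.*

Proposition 1 also gives a size bound for compact sets in Scheiderer's (2018a) solution of the Helton–Nie conjecture in the plane.

COROLLARY 1: *Let $Y\subset\mathbb R^2$ be compact and convex with nonempty interior. If its boundary lies on an algebraic curve of degree $d$, then $Y$ is an affine image of an affine section of the positive semidefinite cone of order at most $(2d)^{C'}$, where $C'$ is absolute.*

PROOF: After an affine change of coordinates, the origin is interior to $Y$, and $Y$ is the region between the graphs of continuous functions $\varphi_-\le\varphi_+$ on $[-1,1]$. The affine functions nonnegative on $Y$ form the cone $\mathcal P(1,a,\varphi_-)\cap\mathcal P(1,a,\varphi_+)$. Setting the constant coefficient to one and applying Proposition 1 represents the polar of $Y$ with matrices of moderate order. A convex body with the origin in its interior has a representation of a given order if and only if its polar does (Gouveia, Parrilo, and Thomas (2013)). *Q.E.D.*

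### 4.4. *Discussion of the Assumptions and Limitations*

Neither restriction in Assumption 1 can simply be dropped from Proposition 1. Cones with semidefinite descriptions are semi-algebraic, and $\mathcal P(1,a,\exp a)$ is not. Indeed, its section with last coefficient one has the transcendental boundary arc $((x-1)\exp x,-\exp x)$, $-1<x<1$. For two-dimensional action sets with nonempty interior, the nonnegative polynomials of degree at most six already have no semidefinite description (Scheiderer (2018b)).

Polynomial growth in $d$ is necessary. For $\varphi=(1,a,\dots,a^d)$, every description needs a matrix of order at least $\lfloor d/2\rfloor+1$ (Averkov (2019)). We have not optimized the exponent $C$, and our construction makes it large. We bound the size of the description, but not the time needed to compute its real coefficients. Finally, $d$ is the degree of the joint curve, which can grow exponentially with the number of independent radicals in $\varphi$.

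## 5. THE SEMIDEFINITE APPROACH FOR SUMS OF POWERS

Power functions can have a high degree even in small models. Exponents specified to $j$ decimal places typically lead to a degree of order $10^j$. For this class, we give an explicit reformulation whose size grows only linearly in $j$.

ASSUMPTION 2—Sums of Powers: *The action set is $A=[0,1]$, and $V$ has the form (2) with $\varphi(a)=(a^{m_0/k},\dots,a^{m_n/k})$. Here $n,k\ge1$ and $0=m_0<\dots<m_n=d$ are integers.*

Let $\mathcal M=\{m_0,\dots,m_n\}$, and define

$$
\mathcal I=\{(h,s):h\in\{1,2,4,\dots\},\ s\in h\mathbb Z,\ 0\le s\le d-nh,\ \operatorname{dist}(s,\mathcal M)\le2nh\}.
$$

Counting the choices of $h$ and $s$ gives $|\mathcal I|\le(n+1)(4n+1)(1+\log_2(d/n))$.

THEOREM 2: *Under Assumption 2, the equivalence and projection statements of Theorem 1 hold with (7.a) and (7.b) replaced by the polynomial identity in $t$*

$$
\sum_{i=0}^n\big(\rho q_i(w)-p_i(w)\big)t^{m_i}=\sum_{(h,s)\in\mathcal I}t^s\Big(\sigma^{(0)}_{h,s}(t^h)+t^h(1-t^h)\,\sigma^{(1)}_{h,s}(t^h)\Big), \tag{8}
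$$

*where $\sigma^{(j)}_{h,s}$ is a sum of squares of polynomials of degree at most $\lceil n/2\rceil-j$. This system has $2|\mathcal I|=O(n^2\log2d)$ positive semidefinite matrices, each of order at most $\lceil n/2\rceil+1$, and $O(n^3\log2d)$ equations.*

When $n=d$, we have $\mathcal I=\{(1,0)\}$, and (8) is the certificate of Renner and Schmedders (2015) on $[0,1]$.

PROOF OF THEOREM 2: The right-hand side of (8) is nonnegative on $[0,1]$. After substituting $t=b^{1/k}$ for the agent's alternative action $b$, we can repeat the proof of Theorem 1 once we establish the converse. By (3), it suffices to express every polynomial $f$ that has exponents in $\mathcal M$ and is nonnegative on $[0,1]$ as a sum of terms

$$
t^sg(t^h),\qquad(h,s)\in\mathcal I,\quad\deg g\le n,\quad g\ge0\text{ on }[0,1]. \tag{9}
$$

These polynomials $f$ form a closed pointed cone, so we may assume that $f$ spans an extreme ray.

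*Step 1: Extreme rays.* Let $I$ be the set of exponents that occur in $f$, and write $|I|=r+1$. Suppose $f$ had fewer than $r$ zeros in $(0,1]$, counted with multiplicity. Then some polynomial $\tilde f$ with exponents in $I$, not proportional to $f$, would vanish at these zeros with at least the same multiplicities. The ratio $\tilde f/f$ would be bounded on $(0,1]$. Thus $f\pm\epsilon\tilde f\ge0$ for small $\epsilon$, contradicting extremality. By Descartes' rule of signs, $f$ has exactly $r$ positive zeros $\xi_1,\dots,\xi_r$.

For every set $I'$ of $r+1$ nonnegative integers, some nonzero polynomial with exponents in $I'$ vanishes at $\xi_1,\dots,\xi_r$. Descartes' rule shows that its $r+1$ coefficients are nonzero and alternate in sign. It is therefore unique up to scale. Let $P_{I'}$ be the monic one, and write $f=\gamma P_I$. On $(0,\infty)$, the sign of $f$ is that of $\gamma\prod_i(t-\xi_i)$.

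*Step 2: Inserting an exponent.* Let $j\notin I'$ be an integer with $\min I'<j<\max I'$. Obtain $I^+$ and $I^-$ from $I'\cup\{j\}$ by deleting its smallest and its largest element, respectively. The difference $P_{I'}-P_{I^+}$ has exponents in $I^-$ and vanishes at the $\xi_i$. Hence

$$
P_{I'}=P_{I^+}+\lambda P_{I^-}.
$$

The lowest coefficients of $P_{I'}$ and $P_{I^-}$ both have sign $(-1)^r$, so $\lambda>0$.

For a finite set $T\supset I'$ of nonnegative integers, call any $r+1$ consecutive elements of $T$ a *window*. Induction on $|T\cap[\min I',\max I']|$ shows that $P_{I'}$ is a nonnegative combination of polynomials $P_{I''}$, where the $I''$ are windows of $T$ inside $[\min I',\max I']$.

*Step 3: Dyadic refinement.* Put $T_h=\mathcal M\cup(h\mathbb Z\cap[0,d])$, and call a window of $T_h$ *regular* if it lies in $h\mathbb Z$. Let $h_0$ be the largest power of two with $nh_0\le d$. Expand $P_I$ in windows of $T_{h_0}$. Keep the regular windows, expand the others in windows of $T_{h_0/2}$, and continue. Every window of $T_1$ is regular, so the process ends.

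An irregular window of $T_{2h}$ contains an element of $\mathcal M$ and has gaps of at most $2h$. All windows derived from it therefore lie within $2nh$ of $\mathcal M$. The same bound holds at $h=h_0$, because $d<2nh_0$.

A window kept at scale $h$ has the form $I'=\{s,s+h,\dots,s+rh\}$. By uniqueness,

$$
\gamma P_{I'}=t^sg(t^h),\qquad g(x)=\gamma\prod_i(x-\xi_i^h),
$$

and $g\ge0$ on $[0,1]$ by Step 1. If $s\le d-nh$, this term has the form (9). Otherwise, replace $s$ by $s'=h(\lfloor d/h\rfloor-n)\ge0$ and $g$ by $x^{(s-s')/h}g$. The new degree is at most $n$, because $s+rh\le h\lfloor d/h\rfloor$. Also $nh\le d-s'<(n+1)h\le2nh$, so $(h,s')\in\mathcal I$.

Finally, each summand of (8) involves at most $n+2$ powers of $t$, which gives the bound on the number of equations. *Q.E.D.*

## 6. CONCLUSION

For effort in a compact interval, the exact semidefinite treatment of the incentive constraint extends from rational to algebraic functions of effort. Its size remains polynomial in the degree of their joint curve, uniformly in the curve's coefficients. For a fixed number of rational powers on $[0,1]$, logarithmic size suffices. We leave open the best exponent in Theorem 1, and whether the size can be made polynomial in the number of functions and their individual degrees.
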